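\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Phat}{\widehat{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\low}{\mathsf{low}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Gap}{\mathrm{Gap}}

\title{\bf A Simple Regret Proof for Self-Play\\ via Square Roots of Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

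\begin{document}
\maketitle

\begin{abstract}
Bai and Jin showed that the self-play algorithm VI-ULCB has regret $\cO(\sqrt{H^3S^2ABT\log(SABT/p)})$ in zero-sum Markov games, with probability at least $1-p$. Their proof, like its streamlined variants, contains two separate concentration arguments: one for the estimated model, uniformly over value functions, and one for the sampled trajectories. We show that a single scalar estimate replaces both. It says that the square root of each transition count stays close to the square root of the corresponding sum of conditional probabilities. The estimate follows from $1+z\le e^z$ and Markov's inequality, and everything after it is deterministic. We obtain the full theorem, for the same algorithm and bonus, with explicit constants. The proof uses no covering, no $\ell_1$ deviation bound, no reduction to independent samples, and no martingale decomposition of the regret.
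\end{abstract}

\section{Introduction}

The subject of this paper is \emph{self-play} in two-player zero-sum Markov games \citep{shapley1953,littman1994}. A learner controls both players in an unknown game. In each episode it is charged the amount by which best-responding opponents could exploit its two policies. \citet{bai2020} gave the first algorithm whose total charge, or regret, grows like $\sqrt{T}$ in the number of steps. It is called Value Iteration with Upper/Lower Confidence Bounds (VI-ULCB).

The game-theoretic part of their analysis is a short backward induction. The rest is mostly probability, and it has two tasks. The first is to show that the estimated transitions are accurate. Accuracy is needed for all value functions at once, because the best responses depend on the data. The second is to connect the regret, which is an expectation over trajectories, to the visit counts, which record only the trajectories that occurred.

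The shortest earlier route that we know combines their proof with standard shortcuts from single-agent reinforcement learning (RL). It handles the first task by reindexing the adaptively collected samples as independent ones and quoting the $\ell_1$ inequality of \citet{weissman2003} at every sample size. It handles the second by one application of the Azuma--Hoeffding inequality. The two tasks still need two different concentration theorems, applied to different random objects.

Our goal is to do both tasks in one step. Fix a step, a state and an action pair. Let $N$ be the number of visits to it, and let $M$ be one plus the sum of the conditional probabilities of visiting it in past episodes. Let $\P$ and $\Phat$ be the true and empirical laws of the next state. We compare the two vectors
\[
  \Big(\sqrt{N\,\Phat(s')}\Big)_{s'} \qquad\text{and}\qquad \Big(\sqrt{M\,\P(s')}\Big)_{s'}.
\]
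A coordinate of the first is the square root of a transition count, and an elementary argument shows that it is close to the same coordinate of the second. So the vectors are close in Euclidean distance. Comparing their \emph{directions} gives $\Phat\approx\P$, which is the first task. Comparing their \emph{lengths} gives $\sqrt N\approx\sqrt M$, which is the second.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.4}
\caption{Probabilistic tools in analyses of optimistic value iteration. The middle rows concern single-agent RL.}
\label{table:tools}
\medskip
\begin{tabular}{|l|c|c|}\hline
\textbf{Analysis} & \textbf{Estimated model} & \textbf{Sampled trajectories}\\ \hline
\citet{bai2020} & covering and Hoeffding & Azuma--Hoeffding, twice\\ \hline
\citet{neu2020} & $\ell_1$ or other divergence bound & Azuma--Hoeffding\\ \hline
\citet{kaufmann2021} & KL deviation bound and Pinsker & lower tail of visit counts\\ \hline
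This paper & \multicolumn{2}{c|}{one scalar estimate (Lemma~\ref{lem:count}), used once}\\ \hline
\end{tabular}
\end{table}

\paragraph{Our contribution}
The algorithm and the regret bound are due to \citet{bai2020}. What is new is the proof.
\begin{itemize}
\item We derive the bound from a single event, which involves neither rewards nor value functions. Uniformity over value functions comes from the triangle inequality, and the regret calculation has no noise terms.
\item We quote no concentration theorem. The one estimate that we need is proved in two displayed lines, directly for adaptively collected data.
\item We keep the full strength of the statement: adversarial initial states, arbitrary equilibrium selection, step-dependent action sets, the same logarithmic factor, and no lower-order term. The same event also bounds the number of $\epsilon$-exploitable episodes for every $\epsilon$.
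\end{itemize}
Table~\ref{table:tools} compares the tools involved.

\subsection{Related Work}

\paragraph{Markov games}
Our Lemma~\ref{lem:gap} is the confidence-bound induction of \citet{bai2020}, merged with their recursion for the width of the bounds. We prove it in full. \citet{xie2020} treat linear Markov games and introduce coarse correlated equilibria as a tractable planning step. Sharper guarantees are known for other algorithms, in tabular games \citep{baijinyu2020,liu2021} and in linear games \citep{li2026}. Those results need more delicate analyses, and we do not reprove them.

\paragraph{Single-agent RL}
Combining a confidence set for the model with a martingale bound along the trajectory is the method of \citet{jaksch2010}. See \citet{neu2020} and \citet{foster2023} for streamlined accounts of optimism. The arguments closest to ours are those of \citet{dann2017} and \citet{kaufmann2021}. We take from them the use of accumulated visit probabilities, which makes the final summation deterministic. Guarantees for all $\epsilon$ at once also come from \citet{dann2017}. Both papers control the model and the visit counts by separate events, each with its own concentration inequality. We have not seen the two derived from one event as they are here.

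\paragraph{Concentration of counts}
The ingredients of Lemma~\ref{lem:count} are classical. \citet{freedman1973} proved exponential bounds comparing a count of dependent events with the sum of their conditional probabilities. Our supermartingale is a gamma--Poisson mixture, of the kind used by \citet{howard2021} and \citet{lindon2024}, although we verify it without integration. The square root is the usual variance-stabilizing transformation for counts \citep{anscombe1948}. It also underlies the Hellinger-loss analysis of histogram estimators for intensities \citep{baraud2009} and for Markov transitions \citep{sart2014}.

\section{Preliminaries}

An episodic zero-sum Markov game has $H$ steps. At step $h$ the state $s$ lies in a set $\cS_h$, and the max-player and the min-player simultaneously choose $a\in\cA_h$ and $b\in\cB_h$. The reward is a deterministic number $r_h(s,a,b)\in[0,1]$, and the next state is drawn from $\P_h(\cdot|s,a,b)$. Both $r$ and $\P$ are unknown. We assume $|\cS_h|\le S$ for $h\le H+1$, $A_h=|\cA_h|\le A$ and $B_h=|\cB_h|\le B$. The learner plays $K$ episodes, or $T=KH$ steps. The initial state $s_1^k$ of episode $k$ may be chosen by an adversary who has seen the past.

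\paragraph{Policy and value function}
Policies $\mu$ and $\nu$ of the two players assign to each step and state probability vectors $\mu_h(s)$ on $\cA_h$ and $\nu_h(s)$ on $\cB_h$. The value $V_h^{\mu,\nu}(s)$ is the expected total reward from state $s$ at step $h$ onward. Write $[\P_hV](s,a,b)=\sum_{s'}\P_h(s'|s,a,b)V(s')$, and write $Q(s)$ for the matrix $Q(s,\cdot,\cdot)$. All value functions vanish at step $H+1$, and
\begin{equation}\label{eq:bellman}
Q_h^{\mu,\nu}=r_h+\P_hV_{h+1}^{\mu,\nu},\qquad V_h^{\mu,\nu}(s)=\mu_h(s)^\top Q_h^{\mu,\nu}(s)\,\nu_h(s).
\end{equation}

\paragraph{Best response and regret}
Let $V_h^{\dagger,\nu}=\sup_\mu V_h^{\mu,\nu}$ and $V_h^{\mu,\dagger}=\inf_\nu V_h^{\mu,\nu}$. Fixing one policy leaves a Markov decision process, so these values obey the usual optimality equations \citep{filar1997}:
\begin{equation}\label{eq:best}
\begin{aligned}
Q_h^{\dagger,\nu}&=r_h+\P_hV_{h+1}^{\dagger,\nu},\qquad & V_h^{\dagger,\nu}(s)&=\max_\phi\ \phi^\top Q_h^{\dagger,\nu}(s)\,\nu_h(s),\\
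Q_h^{\mu,\dagger}&=r_h+\P_hV_{h+1}^{\mu,\dagger},\qquad & V_h^{\mu,\dagger}(s)&=\min_\psi\ \mu_h(s)^\top Q_h^{\mu,\dagger}(s)\,\psi.
\end{aligned}
\end{equation}
Here $\phi$ and $\psi$ range over probability vectors. All the values in \eqref{eq:bellman} and \eqref{eq:best} lie in $[0,H]$.

\begin{definition}[Regret]
If the learner uses $(\mu^k,\nu^k)$ in episode $k$, then
\[
\Gap_k=V_1^{\dagger,\nu^k}(s_1^k)-V_1^{\mu^k,\dagger}(s_1^k),\qquad \Reg(K)=\sum_{k=1}^K\Gap_k .
\]
\end{definition}

\section{Main Results}\label{sec:main}

Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:general} states the theorem and outlines the proof, and Section~\ref{sec:turn} specializes it to turn-based games.

\subsection{Algorithm description}\label{sec:alg}

Fix a failure probability $p\in(0,1)$ and a constant $c$, and set
\[
\iota=\log(SABT/p),\qquad \beta_t=cH\sqrt{S\iota/t}\quad(t\ge1),\qquad \beta_0=\infty .
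\]
VI-ULCB (Algorithm~\ref{alg:ulcb}) runs two value iterations on the empirical model, one adding the bonus $\beta_t$ and one subtracting it. At a visited tuple $(h,s,a,b)$, $\hat r_h$ is the observed reward, which equals $r_h$, and $\Phat_h$ is the empirical law of the next state. An unvisited tuple has $Q_h^\up=H$ and $Q_h^\low=0$.

At each state the players use any Nash equilibrium of the matrix game in which one maximizes $Q_h^\up(s)$ and the other minimizes $Q_h^\low(s)$. Such an equilibrium exists \citep{nash1951}. The policies and the value estimates therefore satisfy
\begin{equation}\label{eq:nash}
\begin{aligned}
V_h^\up(s)&:=\mu_h(s)^\top Q_h^\up(s)\,\nu_h(s)=\max_\phi\ \phi^\top Q_h^\up(s)\,\nu_h(s),\\
V_h^\low(s)&:=\mu_h(s)^\top Q_h^\low(s)\,\nu_h(s)=\min_\psi\ \mu_h(s)^\top Q_h^\low(s)\,\psi .
\end{aligned}
\end{equation}
The updates always give $0\le V_h^\up\le H$ and $0\le V_h^\low\le H-h+1$.

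\begin{algorithm}[t]
\caption{VI-ULCB \citep{bai2020}}\label{alg:ulcb}
\begin{algorithmic}[1]
\FOR{episode $k=1,\dots,K$}
\STATE Set $V_{H+1}^\up=V_{H+1}^\low=0$.
\FOR{$h=H,\dots,1$}
\FOR{each $(s,a,b)$, with $t$ the number of past visits to it at step $h$}
\STATE $Q_h^\up(s,a,b)\leftarrow\min\{[\hat r_h+\Phat_hV_{h+1}^\up](s,a,b)+\beta_t,\ H\}$.
\STATE $Q_h^\low(s,a,b)\leftarrow\max\{[\hat r_h+\Phat_hV_{h+1}^\low](s,a,b)-\beta_t,\ 0\}$.
\ENDFOR
\STATE For each $s$, choose $\mu_h(s),\nu_h(s)$ and set $V_h^\up(s),V_h^\low(s)$ as in \eqref{eq:nash}.
\ENDFOR
\STATE Play $(\mu^k,\nu^k)=(\mu,\nu)$ from $s_1^k$, and update the counts, $\hat r$ and $\Phat$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees for General Markov Games}\label{sec:general}

The following is the main theorem of \citet{bai2020}, with its absolute constants made explicit.

\begin{theorem}[Regret of VI-ULCB]\label{thm:main}
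Let $c\ge8$ and $D=\max_{h\le H}A_hB_h$. With probability at least $1-p$, Algorithm~\ref{alg:ulcb} satisfies
\[
\Reg(K)\le 10c\sqrt{H^3S^2DT\iota}\le10c\sqrt{H^3S^2ABT\iota}.
\]
\end{theorem}
The complete proof is in Appendix~\ref{app:main}.

\paragraph{Why one estimate is enough}
In the notation of the introduction, the only event we use is
\[
\Big|\sqrt{N\,\Phat(s')}-\sqrt{M\,\P(s')}\Big|\le2\sqrt\iota\qquad\text{for every transition and every episode.}
\]
The tolerance is the same for rare and frequent transitions, so they need no separate treatment. Multiplying coordinate $s'$ by $\sqrt{f(s')}$, where $0\le f\le1$, can only shrink the difference. The triangle inequality then gives
\[
\Big|\sqrt{N\,\Phat f}-\sqrt{M\,\P f}\Big|\le2\sqrt{S\iota}\qquad\text{for all such $f$ at once.}
\]
The choice $f=1$ lets us replace $N$ by $M$ in the bonus, after which the expected bonuses telescope. Together with the choice $f=V/H$, it shows that the bonus covers the model error on any value function $V$.

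\paragraph{Translation to a mistake bound}
Because the regret calculation is deterministic, it applies to any set of episodes, even one chosen in hindsight. This gives the next corollary, proved in Appendix~\ref{app:cor}.

\begin{corollary}[Exploitable episodes]\label{cor:mistakes}
In the setting of Theorem~\ref{thm:main}, with probability at least $1-p$,
\[
\#\{k\le K:\Gap_k>\epsilon\}\le100c^2H^4S^2D\iota/\epsilon^2\qquad\text{for all }\epsilon>0 .
\]
\end{corollary}

\subsection{Guarantees for Turn-based Markov Games}\label{sec:turn}

In a turn-based game, each step has $A_h=1$ or $B_h=1$, so $D\le A+B$. Theorem~\ref{thm:main} then gives regret at most $10c\sqrt{H^3S^2(A+B)T\iota}$, which recovers the turn-based bound of \citet{bai2020}.

\section{Conclusion}

The regret bound for VI-ULCB follows from one fact about counting dependent events. On the square-root scale, accuracy of the model and growth of the visit counts are statements about the direction and the length of the same vector. What remains is a backward induction and a telescoping sum.

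Our estimate holds for all value functions and so costs a factor $\sqrt S$, which the bonus of VI-ULCB already contains. It would be interesting to find an equally short analysis for algorithms with smaller bonuses, such as that of \citet{liu2021}.

\begin{thebibliography}{99}
\bibitem[Freedman(1973)]{freedman1973}
D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, 1(6):910--925, 1973.
\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Notation:}
Write $x=(h,s,a,b)$, and drop the subscript $h$ from functions evaluated at $x$. There are at most $HSD$ such tuples. Let $N^k(x)$ count the visits to $x$ before episode $k$, and let $N^k(x,s')$ count those followed by $s'$. Let $\cF_k$ be the history just before the first actions of episode $k$, including $s_1^k$, $\mu^k$ and $\nu^k$. Define
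\[
q^k(x)=\Pr(\text{episode $k$ visits }x\mid\cF_k),\qquad M^k(x)=1+\sum_{j<k}q^j(x),\qquad w^k(x)=\min\{\beta_{N^k(x)},H\}.
\]
Note that $\sum_xq^k(x)=H$. We assume $AB\ge2$, since otherwise the regret is zero.

\begin{lemma}[Square roots of counts]\label{lem:count}
With probability at least $1-p$,
\begin{equation}\label{eq:event}
\Big|\sqrt{N^k(x,s')}-\sqrt{M^k(x)\,\P(s'|x)}\Big|\le2\sqrt\iota\qquad\text{for all $k\le K$, $x$ and $s'$.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $x$ and $s'$, and let $\rho=\P(s'|x)$. If $\rho=0$, both terms vanish almost surely, so assume $\rho>0$. Put
\[
n=N^k(x,s'),\qquad m=\rho M^k(x),\qquad Z_k=n!\,e^{m}/m^{n+1}.
\]
In episode $k$, the number $m$ grows by $d=\rho q^k(x)$. Given $\cF_k$, the count $n$ grows by one with probability $d$ and otherwise stays fixed. With $u=d/(m+d)$, two uses of $1+z\le e^z$ give
\[
\E[Z_{k+1}\mid\cF_k]/Z_k=e^d(1-u)^{n+1}\big(1-d+(n+1)u\big)\le e^d\,e^{-(n+1)u}\,e^{-d+(n+1)u}=1 .
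\]
Hence $\E Z_k\le Z_1\le e/\rho$. Next, $n!\ge(n/e)^n$ and $y\le e^{y-1}$ at $y=\sqrt{m/n}$ give
\[
m^n/n!\le e^ny^{2n}\le e^{2\sqrt{mn}-n}
\]
for $n\ge1$, and the two ends are equal for $n=0$. Therefore $e^{(\sqrt n-\sqrt m)^2}\le mZ_k\le K\rho Z_k$, whose expectation is at most $eK$.

By Markov's inequality, each of the at most $S^2ABT$ inequalities in \eqref{eq:event} fails with probability at most $eKe^{-4\iota}$. These probabilities sum to at most $ep^4/(SABT)^2\le p$.
\end{proof}

From now on we assume \eqref{eq:event}. The rest of the proof is deterministic.

\begin{lemma}[Length and direction]\label{lem:geometry}
Fix $k$ and $x$, and write $N=N^k(x)$, $M=M^k(x)$ and $R=2\sqrt{S\iota}$. Then:
\begin{enumerate}
\item[(a)] $|\sqrt N-\sqrt M|\le R$.
\item[(b)] If $N\ge1$, the estimate $\Phat$ of episode $k$ satisfies $|[\Phat V-\P V](x)|\le\beta_N$ for every $V:\cS_{h+1}\to[0,H]$.
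\end{enumerate}
\end{lemma}

\begin{proof}
Let $f:\cS_{h+1}\to[0,1]$. By \eqref{eq:event}, the vectors $\big(\sqrt{f(s')N^k(x,s')}\big)_{s'}$ and $\big(\sqrt{f(s')M\,\P(s'|x)}\big)_{s'}$ are within Euclidean distance $R$. So their lengths differ by at most $R$. For $f=1$ this is (a). For $f=V/H$, omitting the argument $x$, we get
\[
\sqrt N\,\Big|\sqrt{\Phat f}-\sqrt{\P f}\Big|\le\Big|\sqrt{N\,\Phat f}-\sqrt{M\,\P f}\Big|+\big|\sqrt M-\sqrt N\big|\sqrt{\P f}\le2R .
\]
Multiplying by $\sqrt{\Phat f}+\sqrt{\P f}\le2$ gives $|\Phat V-\P V|\le4HR/\sqrt N$. This is at most $\beta_N$ because $c\ge8$.
\end{proof}

\begin{lemma}[Gap of one episode]\label{lem:gap}
For every $k\le K$, we have $\Gap_k\le4\sum_xq^k(x)w^k(x)$.
\end{lemma}

\begin{proof}
Drop the index $k$. Let $W_h$ and $U_h=w_h+\P_hW_{h+1}$ be the value and $Q$-value of $(\mu,\nu)$ when the reward $r$ is replaced by $w$. Then $W_1(s_1)=\sum_xq(x)w(x)$, so it suffices to prove
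\begin{equation}\label{eq:V}
V_h^{\dagger,\nu}\le V_h^\up\le V_h^{\mu,\nu}+2W_h,\qquad V_h^{\mu,\dagger}\ge V_h^\low\ge V_h^{\mu,\nu}-2W_h .
\end{equation}
All terms vanish at step $H+1$. Assuming \eqref{eq:V} at step $h+1$, we claim that
\begin{equation}\label{eq:Q}
Q_h^{\dagger,\nu}\le Q_h^\up\le Q_h^{\mu,\nu}+2U_h,\qquad Q_h^{\mu,\dagger}\ge Q_h^\low\ge Q_h^{\mu,\nu}-2U_h .
\end{equation}
At a tuple whose bonus exceeds $H$, we have $Q_h^\up=H$, $Q_h^\low=0$ and $U_h\ge H$, so \eqref{eq:Q} holds. Any other tuple has been visited and has bonus $w_h$. There, by Lemma~\ref{lem:geometry}(b), the upper and lower estimates before clipping lie in
\[
r_h+\P_hV_{h+1}^\up+[0,2w_h]\qquad\text{and}\qquad r_h+\P_hV_{h+1}^\low-[0,2w_h],
\]
respectively. By the induction hypothesis they satisfy \eqref{eq:Q}. Clipping preserves this, since $Q_h^{\dagger,\nu}\le H$ and $Q_h^{\mu,\dagger}\ge0$.

Now apply $Q\mapsto\max_\phi\phi^\top Q(s)\nu_h(s)$ to the first inequality in \eqref{eq:Q}, and $Q\mapsto\min_\psi\mu_h(s)^\top Q(s)\psi$ to the third. Apply $Q\mapsto\mu_h(s)^\top Q(s)\nu_h(s)$ to the other two. These maps are monotone, and by \eqref{eq:bellman}--\eqref{eq:nash} the result is \eqref{eq:V} at step $h$.
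\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:geometry}(a), $w^k\sqrt{M^k}\le w^k\sqrt{N^k}+HR\le(c+2)H\sqrt{S\iota}$ at every tuple. Since $4(c+2)\le5c$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:gap}
\Gap_k\le5cH\sqrt{S\iota}\,\sum_x\frac{q^k(x)}{\sqrt{M^k(x)}} .
\end{equation}
Let $\sigma_k(x)=\sum_{j\le k}q^j(x)$. Then $q^k=\sigma_k-\sigma_{k-1}$ and $\sigma_{k-1}\le\sigma_k\le M^k$, so $q^k/\sqrt{M^k}\le2(\sqrt{\sigma_k}-\sqrt{\sigma_{k-1}})$. Sum over $k$, and apply the Cauchy--Schwarz inequality with $\sum_x\sigma_K(x)=T$:
\[
\Reg(K)\le10cH\sqrt{S\iota}\,\sum_x\sqrt{\sigma_K(x)}\le10cH\sqrt{S\iota}\,\sqrt{HSD\cdot T}=10c\sqrt{H^3S^2DT\iota}. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:mistakes}}\label{app:cor}

Assume \eqref{eq:event}, let $I$ be any subset of $\{1,\dots,K\}$, and redefine $\sigma_k(x)=\sum_{j\in I,\,j\le k}q^j(x)$. We still have $\sigma_k\le M^k$, and $q^k=\sigma_k-\sigma_{k-1}$ for $k\in I$. Now $\sum_x\sigma_K(x)=H|I|$, so summing \eqref{eq:gap} over $I$ in the same way gives
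\[
\sum_{k\in I}\Gap_k\le10c\sqrt{H^4S^2D\,|I|\,\iota}.
\]
For $I=\{k:\Gap_k>\epsilon\}$ the left side is at least $\epsilon|I|$. Solving for $|I|$ proves the corollary. \qed

\end{document}
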